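# Approximating Subgraph Deletion: Unbalanced Trees and Patterns of Bounded Diameter

Claude

*Autonomous unpublished manuscript*

**Abstract**

For a fixed connected graph $H$ with $k$ nodes, $H$-Deletion asks for the fewest nodes whose removal from a given graph destroys all subgraphs isomorphic to $H$. When $H$ is a star, this is Bounded Degree Deletion, which has an $O(\log k)$-approximation.

We give an $O(a^2+a\log k)$-approximation for every tree with a color class of size $a$. For large $a$ and $k\ge a^2$, no asymptotically smaller function of $a$ and $k$ is achievable unless P = NP. We then show that, among patterns of bounded diameter, such trees are the only easy cases. Let $\mu(H)$ be the size of the smaller color class if $H$ is a tree, and $k$ otherwise. If NP $\not\subseteq$ BPP, then for every connected $H$ of diameter at most $D$ the best polynomial-time ratio is $(\mu(H)+\log k)^{\Theta(1)}$, where the exponent in the lower bound depends on $D$.

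## 1 Introduction

Fix a connected graph $H$ with $k\ge3$ nodes, the *pattern*. An instance of $H$-Deletion, also called $H$-Transversal, is a graph $G=(V,E)$. A set $Z\subseteq V$ is *feasible* if $G-Z$ has no subgraph, induced or not, isomorphic to $H$. We look for a smallest feasible set. Since $H$ is fixed, the degree of a polynomial running time may depend on it.

Deleting a maximal family of disjoint copies of $H$ gives a $k$-approximation. If $H$ is the star with $d+1$ leaves, we get Bounded Degree Deletion, for which Ebenlendr, Kolman and Sgall [8] achieve the exponentially smaller ratio $O(\log d)$. We ask what property of stars allows this saving, and which other patterns have it. The relevant parameter turns out to be

$$
\mu(H)=\begin{cases}\text{the size of the smaller color class of } H & \text{if } H \text{ is a tree},\\ k & \text{otherwise.}\end{cases}
$$

Stars are the patterns with $\mu(H)=1$. We prove three results.

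- For every tree with $\mu(H)=a$ there is a deterministic $O(a^2+a\log k)$-approximation, even with node costs. It runs in time $|V|^{O(a)}$ (Theorem 3.4).
- This is the right function of $a$ and $k$. For large $a$ and $k\ge a^2$, some tree with at most $k$ nodes and $\mu(H)\le a$ makes approximation within $\Omega(a^2+a\log k)$ NP-hard (Theorem 4.1).
- Assume NP $\not\subseteq$ BPP. For each $D$ there is a constant $C_D$ such that, for *every* connected $H$ of diameter at most $D$, a $g$-approximation with $g\ge 2$ can exist only if $\mu(H)+\log k\le g^{C_D}$ (Theorem 6.6).

Under this assumption, the first and third results determine the approximability of all connected patterns of bounded diameter up to a polynomial.

The boundary between easy and hard patterns is delicate. Adding one edge between two leaves of a star raises the ratio from $O(\log k)$ to $k^{\Omega(1)}$, and so does subdividing each edge once. Parity matters as well. Take two stars with $d$ leaves and join their centers by a path of fixed length $j$. For odd $j$ the problem is known to be hard within $\Omega(d)$ [15]. For even $j$ our algorithm has ratio $O(\log d)$.

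The algorithm extends the linear program of [8] by inequalities derived from Hall's theorem. For stars, removing the nodes of large fractional value leaves a graph of bounded degree. For other trees this fails, but we show that the edges at nodes of high degree form an $O(a)$-degenerate graph, which suffices for rounding.

For the lower bound we glue copies of a gadget according to a Label Cover instance. The difficulty is that an arbitrary pattern can embed across many gadgets. We exclude this by choosing a radius at which the balls of $H$ grow abruptly and gluing only at the rim of the densest balls.

The classification for unbounded diameter is left open. Some dependence on $D$ is necessary, since paths have $\mu(H)=\lfloor k/2\rfloor$ and yet admit an $O(\log k)$-approximation [14].

### Previous work and motivation

Logarithmic ratios for stars were obtained by Okun and Barak [16], in [8], and by Guruswami and Lee [10], who also gave a matching $\Omega(\log k)$ hardness. Lee [14] treated paths. We know of no other family of connected patterns for which a polylogarithmic ratio had been proved. For arbitrary trees, Brüstle et al. [3] obtained the ratio $k-1/2$.

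If NP $\not\subseteq$ BPP, then 2-connected patterns are hard within $k-1-\varepsilon$ [10], and within $k-\varepsilon$ for $k\ge4$ [11]. Lee and Wang [15] proved that a tree is NP-hard within $\Delta-1-\varepsilon$ if both color classes contain a node of degree at least $\Delta\ge 3$. They note that a characterization of approximability for all patterns is missing. Neither hardness result covers the subdivided star or the star with an extra edge.

Several of our tools are borrowed. We separate only the inequalities that the rounding needs, following Carr et al. [4] and Kolliopoulos and Young [12]. Greedy multicover is also the last step of the star algorithm in [10]. Sparse orientations were used for rounding by Bansal and Umboh [2]. Our reduction uses the Min-Rep view of Label Cover [13], with random sampling to remove short cycles as in [6, 10]. Parts (i) and (ii) of Lemma 6.1 adapt the arguments of [10] and [15], respectively.

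## 2 Preliminaries and the linear programming formulation

For $U\subseteq V$, let $N^U(v)$ be the set of neighbors of $v$ in $U$. We write $x(S)=\sum_{v\in S}x_v$. The set of nodes at distance at most $i$ from $z$ in a graph $F$ is $\mathrm{Ball}_F(z,i)$. A *block* is a maximal 2-connected subgraph or a bridge. Two distinct edges belong to the same block exactly if they lie on a common cycle. The base of $\log$ is 2.

In this section and the next, $H$ is a tree with color classes $A$ and $B$, where $|A|=a$. The nodes of $G$ have nonnegative integer costs $c_v$, and $OPT$ is the minimum cost of a feasible set.

Let $H_0$ be obtained from $H$ by removing the leaves in $B$. If we root $H$ in $A$, every non-leaf in $B$ has a child in $A$. Hence $H_0$ has at most $2a-1$ nodes. For $J\subseteq A$, let $\ell(J)$ be the number of removed leaves with a neighbor in $J$.

A *frame in $U$* is an embedding $\varphi$ of $H_0$ into $G[U]$. Its image is denoted by $V_\varphi$. For $u\in A$ and $J\subseteq A$ put

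$$
N_\varphi(u)=N^U(\varphi(u))\setminus V_\varphi,\qquad N_\varphi(J)=\bigcup_{u\in J}N_\varphi(u),
$$

$$
s(J)=|N_\varphi(J)|-\ell(J)+1,\qquad s_u=\min_{J\ni u}s(J).
$$

These quantities depend on both $U$ and $\varphi$. By Hall's theorem, $\varphi$ extends to a copy of $H$ in $G[U]$ exactly if $s(J)\ge1$ for all $J$. We then call it *live in $U$*. Our relaxation minimizes $\sum_v c_vx_v$ over $x\in[0,1]^V$ subject to

$$
x(V_\varphi)+\sum_{u\in A}\frac{x(N_\varphi(u))}{s_u}\ \ge\ 1\qquad\text{for all } U\subseteq V \text{ and all }\varphi\text{ live in }U. \tag{1}
$$

For a star, these are exactly the inequalities of the stronger relaxation in [8].

**Lemma 2.1** *The indicator vector of every feasible set $Z$ satisfies (1).*

*Proof.* We may assume $Z\cap V_\varphi=\emptyset$. Then $\varphi$ is a frame in $U\setminus Z$ that is not live there. So some nonempty $J$ has $|N_\varphi(J)\setminus Z|<\ell(J)$, that is, $|Z\cap N_\varphi(J)|\ge s(J)$. Since $s_u\le s(J)$ for $u\in J$, the terms with $u\in J$ sum to at least 1. $\square$

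For a vector $x$, let $U(x)=\{v: x_v<1/(8a^2)\}$.

**Lemma 2.2** *In time $|V|^{O(a)}$, times a polynomial in the encoding length of the costs, we can find $x\in[0,1]^V$ of cost at most $OPT$ that satisfies (1) for $U=U(x)$.*

*Proof.* Add the constraint that the cost is at most an integer $K$, and run the ellipsoid method. At a point $x$, check the cost, the box constraints, and the inequalities for $U(x)$, by enumerating all frames. Return a violated constraint if there is one, and otherwise stop and accept $x$. If $K\ge OPT$, the polytope is nonempty, so some point is accepted. Binary search on $K$ finishes the proof. $\square$

## 3 The approximation algorithm

Fix $x$ from Lemma 2.2 and put $U=U(x)$. The algorithm deletes $V\setminus U$ and then solves a covering problem on $U$. The first lemma shows that, once a few nodes are dropped from each neighborhood, no node occurs in many neighborhoods.

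**Lemma 3.1** *In polynomial time we can find sets $S_w\subseteq N^U(w)$, $w\in U$, such that $|N^U(w)\setminus S_w|\le 2a$ for all $w$ and each node lies in at most $3k$ of the sets.*

*Proof.* Call $v\in U$ *high* if $|N^U(v)|\ge3k$. We claim that no frame in $U$ maps all of $A$ to high nodes. Such a frame would have $|N_\varphi(u)|\ge2k$, and hence

$$
s_u\ge|N_\varphi(u)|-k\ge|N_\varphi(u)|/2
$$

for every $u\in A$. It would be live, and the left side of (1) would be at most $(2a+2a)/(8a^2)<1$.

Form a bipartite graph with the high nodes on the left and a copy of $U$ on the right, joining nodes that are adjacent in $G$. Each of its nonempty subgraphs has a node of degree less than $2a$. Otherwise we could embed $H_0$ greedily with $A$ on the left, avoiding at each step the at most $2a-2$ nodes of $G$ already used. This would contradict the claim.

Repeatedly remove a node of minimum degree and assign its remaining edges to it. Each node receives at most $2a$ edges. Obtain $S_w$ from $N^U(w)$ by dropping the left ends of the edges assigned to the right node $w$. A high node $v$ lies in $S_w$ only if the edge $vw$ was assigned to the left node $v$, which happens for at most $2a$ choices of $w$. Every other node has fewer than $3k$ neighbors in $U$. $\square$

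Define the *demand* of $w\in U$ as $r_w=\lfloor 4a\cdot x(S_w)\rfloor$.

**Lemma 3.2** *If $Z\supseteq V\setminus U$ and $|Z\cap S_w|\ge r_w$ for all $w\in U$, then $Z$ is feasible.*

*Proof.* Suppose that $G-Z$ contains a copy of $H$. Its frame $\varphi$ is live in $U$, and $x(V_\varphi)\le1/2$. By (1), some $u\in A$ has $x(N_\varphi(u))\ge s_u/(2a)$. For $w=\varphi(u)$ we get

$$
x(S_w)\ \ge\ \frac{s_u}{2a}-\frac{2a}{8a^2}\ \ge\ \frac{s_u}{4a},
$$

so $r_w\ge s_u$. As $Z$ avoids $V_\varphi$, it contains at least $s_u$ nodes of $N_\varphi(u)$. Choose $J\ni u$ with $s(J)=s_u$. Then $|N_\varphi(J)\setminus Z|<\ell(J)$, so $\varphi$ does not extend to $H$ in $G-Z$, a contradiction. $\square$

To meet the demands we use the standard analysis of greedy multicover; see [19, Section 13.2]. We include the proof.

**Lemma 3.3** *Suppose that each node lies in at most $m$ sets $S_w$, and that $y\in[0,1]^U$ satisfies $y(S_w)\ge r_w$ for all $w$. Then a set meeting all demands, of cost at most $(1+\ln m)\sum_v c_vy_v$, can be found in polynomial time.*

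*Proof.* Call a set *open* while its demand is unmet. The *price* of an unchosen node is its cost divided by the number of open sets containing it. Repeatedly choose a node $v$ of minimum price $p_v$ among those in an open set, and charge $p_v$ to each open set containing $v$. These prices do not decrease over time.

Let $\alpha_w$ be the last charge to $S_w$, or 0 if $r_w=0$. For a chosen $v$, let $\gamma_v\ge0$ be the sum of $\alpha_w-p_v$ over the sets charged for $v$. For other nodes let $\gamma_v=0$. The total cost is $\sum_w r_w\alpha_w-\sum_v\gamma_v$.

Fix $v$, and number the initially open sets containing it in the reverse order of their closing. If the $j$-th set closes while $v$ remains unchosen, its last charge is at most $c_v/j$. The remaining sets, if any, come first in the numbering, and together they are charged exactly $c_v$ for $v$. Therefore $\sum_{w:v\in S_w}\alpha_w-\gamma_v\le(1+\ln m)c_v$. Multiply by $y_v$, sum over $v$, and use $y(S_w)\ge r_w$ and $y_v\le1$. $\square$

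**Theorem 3.4** *Let $H$ be a tree with $k$ nodes and a color class of size $a$. Then $H$-Deletion with node costs has a deterministic approximation algorithm with ratio*

$$
\max\{8a^2,\ 4a(1+\ln 3k)\},
$$

*running within the time bound of Lemma 2.2.*

*Proof.* Apply Lemma 3.3 with $m=3k$ and $y_v=4ax_v\le1$ for $v\in U$, and add $V\setminus U$ to the result. The output is feasible by Lemma 3.2. The first part costs at most $4a(1+\ln3k)\sum_{v\in U}c_vx_v$, and the second at most $8a^2\sum_{v\notin U}c_vx_v$. $\square$

## 4 The tightness of the ratio

From now on all costs are 1. Let $\tau(\mathcal F)$ be the vertex cover number of a hypergraph $\mathcal F$. A class of hypergraphs has *gap $\gamma$* if a polynomial-time reduction maps each formula to a member $\mathcal F$ and a number $K$, with $\tau(\mathcal F)\le K$ for satisfiable formulas and $\tau(\mathcal F)>\gamma K$ for the others. We use two known results.

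- For $r\ge3$ and $\varepsilon>0$, the $r$-uniform hypergraphs have gap $r-1-\varepsilon$ [7].
- For large $d$, the $d$-uniform hypergraphs of maximum degree at most $d$ have gap $\Omega(\log d)$. This is the hardness of Dominating Set in graphs of maximum degree $d-1$ [5, 18], with the closed neighborhoods padded by new nodes.

**Theorem 4.1** *There is a constant $c>0$ such that, for all sufficiently large $a$ and all $k\ge a^2$, there is a tree $H$ with at most $k$ nodes and $\mu(H)\le a$ for which $H$-Deletion is NP-hard to approximate within $c(a^2+a\log k)$.*

*Proof.* It suffices to give one tree for each term.

*The term $a^2$.* Let $m=a-1$. The tree has adjacent nodes $\rho$ and $z$. Attach $m$ leaves to $z$. Attach further neighbors $w_1,\dots,w_m$ to $\rho$, each with $m-1$ leaves. There are $m^2+m+2\le k$ nodes, and $\{z,w_1,\dots,w_m\}$ is a color class.

Given an $m(m-1)$-uniform hypergraph $\mathcal F$, plant one copy of $H$ for each hyperedge, identifying the leaves at the $w_i$ with the nodes of that hyperedge. In the resulting graph, only the copies of $\rho z$ join two nodes of degree at least $m+1$. A copy of $z$ has just one non-leaf neighbor, so every embedding of $H$ sends $\rho$ to a copy of $\rho$. The degrees then force it to use that entire planted copy. Any deleted node outside $\mathcal F$ can be exchanged for a node of its hyperedge. Thus the optimum is $\tau(\mathcal F)$, and the gap is $\Omega(a^2)$.

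*The term $a\log k$.* Let $m=\lfloor a/2\rfloor-1$ and $d=\lfloor k/a\rfloor\ge\lfloor\sqrt k\rfloor$. Start with a path $\rho qz$ and attach $d+1$ leaves to each end. Add $m$ paths $\rho\,p_i\,p'_i\,h_i\,w_i$ and attach $d$ leaves to each $w_i$. The class of $\rho$ has $2m+2\le a$ nodes, and the tree has at most $(m+2)(d+4)\le k$ nodes.

Let $\mathcal F_1$ be $m$-uniform, and let $\mathcal F_2$ be $d$-uniform of maximum degree at most $d$. Build a graph as follows.

1. For each node $v$ of $\mathcal F_1$, take a copy of the incidence graph of $\mathcal F_2$. It has a node $(v,x)$ for each node $x$ of $\mathcal F_2$ and a node $w_{v,e}$ for each hyperedge $e$.
2. Give each $w_{v,e}$ a new neighbor $h_{v,e}$.
3. For each hyperedge $\{v_1,\dots,v_m\}$ of $\mathcal F_1$ and each sequence $e_1,\dots,e_m$ of hyperedges of $\mathcal F_2$, add a new copy of the component of $\rho$ in $H-\{h_1,\dots,h_m\}$. Join its node $p'_i$ to $h_{v_i,e_i}$ for each $i$.

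Each choice in step 3 plants a copy of $H$. Only the copies of $\rho$ and $z$ and the nodes $h_{v,e}$ can have degree at least $d+2$. Two of these have a common neighbor only if they are $\rho$ and $z$ of one planted copy. As before, every embedding sends $\rho$ to a copy of $\rho$, and it must then follow the $m$ paths to the nodes $h_{v_i,e_i}$. The only neighbor of $h_{v,e}$ of degree above 2 is $w_{v,e}$. Hence all copies of $H$ are planted.

Any deleted node can be exchanged for a node of the form $(v,x)$. A set $\bigcup_v\{v\}\times Z_v$ is feasible exactly if the nodes $v$ for which $Z_v$ covers $\mathcal F_2$ form a cover of $\mathcal F_1$. So the optimum is $\tau(\mathcal F_1)\tau(\mathcal F_2)$. Producing both hypergraphs from the same formula gives the gap $\Omega(m\log d)=\Omega(a\log k)$. $\square$

## 5 The reduction from Label Cover

Now $H$ is any connected pattern. In this section we reduce its hardness to a combinatorial condition. We start from the PCP theorem and parallel repetition, applied to regular instances.

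**Theorem 5.1 ([1, 9, 17])** *There is an integer $C_0\ge1$ such that the following holds for all fixed $0<\varepsilon\le1/2$ and integers $R\ge\varepsilon^{-C_0}$. We are given a biregular bipartite graph with sides $V_1,V_2$ and a map $\pi_e:[R]\to[R]$ for each edge $e$. A labeling $\lambda$ satisfies $e=(u,v)$ if $\pi_e(\lambda(u))=\lambda(v)$. It is NP-hard to distinguish whether some labeling satisfies all edges or none satisfies more than an $\varepsilon$ fraction.*

(The alphabet can be enlarged to any such $R$ by duplicating labels.) Put $C=13C_0$.

**Definition 5.2** Let $g\ge2$ be an integer and $R=g^C$. A *$g$-gadget* is based on $q\ge1$ *groups*, each consisting of $R$ *bundles* numbered by $[R]$. The $qR$ bundles are pairwise disjoint nonempty sets of at most $\beta$ nodes of $H$. Let $Y$ be their union. The gadget is a graph $\Gamma$ with distinguished nodes called *ports*, and it is of one of two kinds.

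- *Plain.* Here $\beta=1$ and $\Gamma=H$, and each $y\in Y$ is its own port. We put $f=2^{8qR}$.
- *Doubled.* Here $q\beta\le g$, and each $y\in Y$ has two ports of its own. The graph $\Gamma$ must still contain $H$ whenever at most one port of each $y$ is deleted. We put $f=R^8$.

An *assembly* is a graph obtained from disjoint copies of $\Gamma$ by identifying ports, such that:

- no two ports of one copy are identified, and two copies share at most one node;
- each node lies in at most $f$ copies;
- each cycle of length at most $k$ lies in one copy.

A set $Z$ of ports of an assembly is *satisfying* if, for every copy and every group, it contains all ports of some bundle of that group. The gadget is *safe* if $G-Z$ has no copy of $H$ for every assembly $G$ and every satisfying $Z$.

**Lemma 5.3** *If $H$ has a safe $g$-gadget, then $H$-Deletion has no polynomial-time $g$-approximation, even a randomized one, unless NP $\subseteq$ BPP.*

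*Proof.* Take an instance from Theorem 5.1 with $\varepsilon=g^{-13}$. Let $\nu=|V_1|+|V_2|$, and let $n$ be a multiple of $|V_1||V_2|$, to be chosen later. For $v\in V_j$ and $\sigma\in[R]$, create a *cloud* $(v,\sigma)$ of $n/|V_j|$ *variables*. There are $2Rn$ variables in total.

Let $P$ be the number of ports of $\Gamma$. Put $\eta=1/2$ for a doubled gadget and $\eta=2^{-2qR}$ for a plain one. Take $m=32Rn/\eta$ copies of $\Gamma$.

For each copy and each group, choose a uniformly random edge $e=(u,v)$. For each node $y$ in the bundle numbered $\sigma$, draw two *candidates*: a uniform variable from the cloud $(u,\sigma)$ and one from $(v,\pi_e(\sigma))$. In a doubled gadget, identify the two ports of $y$ with the two candidates. In a plain gadget, identify the port with one candidate, chosen by a fair coin. All random choices are independent.

*Cleaning.* Discard each copy having a port that shares its variable with at least $f$ ports of other copies. By biregularity, a port goes to any given variable with probability at most $1/n$. By Markov's inequality, the expected number of discarded copies is at most $(mP)^2/(nf)$. For a doubled gadget, $P\le R^2$ and $mP/n\le64R^3$. For a plain one, $mP/n\le2^{3qR}$. As $R\ge 2^{13}$, the expectation is at most $n/10$ in both cases.

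Next consider the bipartite multigraph between all $m$ copies and the variables, with one edge for each port. Discard one copy from each cycle that passes through at most $k$ copies. A cycle through $j$ copies requires $j$ coincidences between disjoint pairs of ports. Given the random edges and coins, these are independent, and each has probability at most $\nu/n$. So the expected number of such cycles is at most

$$
\sum_{j=1}^k(mP^2\nu/n)^j=O(\nu^k).
$$

We choose $n$ polynomial in $\nu$ so that this is at most $n/10$.

The remaining copies form an assembly $G$. Indeed, a cycle of length at most $k$ using edges of several copies would yield a cycle of the multigraph through at most $k$ copies. With probability at least $4/5$, at most $2n$ copies were discarded.

*Completeness.* If $\lambda$ satisfies all edges, the clouds $(v,\lambda(v))$ give a satisfying set of at most $2n$ ports. It is feasible because the gadget is safe.

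*Soundness.* Suppose that no labeling satisfies more than an $\varepsilon$ fraction of the edges. Fix a set $\Sigma$ of at most $2gn$ variables. Let $\xi(v,\sigma)$ be the fraction of the cloud $(v,\sigma)$ lying in $\Sigma$, and let $\xi(v)=\sum_\sigma\xi(v,\sigma)$. For a random edge $(u,v)$, the mean of $\xi(u)+\xi(v)$ is at most $2g$. Call the edge *good* if this sum is at most $8g^2$. It fails to be good with probability at most $1/(4g)$.

Put $p_e=\sum_\sigma\xi(u,\sigma)\xi(v,\pi_e(\sigma))$. Label each $v$ by $\sigma$ with probability $\xi(v,\sigma)/\xi(v)$, or arbitrarily if $\xi(v)=0$. A good edge is satisfied with probability at least $p_e/(64g^4)$. Hence

$$
\mathbf E_e\big[p_e\cdot\mathbf 1_{e\text{ is good}}\big]\le64g^4\varepsilon\le\frac1{4g}.
$$

So, in a given group of a given copy, the probability that some $y$ has both candidates in $\Sigma$ is at most $1/(4g)+\beta/(4g)\le\beta/(2g)$.

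Call a copy *intact* if each $y\in Y$ has a port outside $\Sigma$. A doubled copy is intact with probability at least $1-q\beta/(2g)\ge\eta$. A plain copy is intact with probability at least $(\frac12\cdot2^{-R})^q\ge\eta$. By the Chernoff bound, fewer than $16Rn$ of the $m$ copies are intact with probability at most $e^{-4Rn}$. There are at most $2^{2Rn}$ sets $\Sigma$.

Thus, with probability at least $3/4$, every such $\Sigma$ leaves at least $16Rn-2n>2gn$ intact copies in $G$. Now let $Z$ be any set of at most $2gn$ nodes, and let $\Sigma$ be its set of variables. A non-port lies in only one copy, so some intact copy has no non-port in $Z$. That copy still contains $H$. The optimum therefore exceeds $2gn$, and a $g$-approximation distinguishes the two cases. $\square$

## 6 The lower bound for bounded diameter

Throughout this section we assume that NP $\not\subseteq$ BPP, that $H$ has diameter at most $D$, and that $H$-Deletion has a $g$-approximation for an integer $g\ge2$. By Lemma 5.3, $H$ has no safe $g'$-gadget for any $g'\ge g$. Put $R=g^C$.

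Fix a root $r$ of $H$. Let $H_y$ be the set of nodes all of whose paths to $r$ contain $y$; in particular, $y\in H_y$. Only $y$ can have neighbors outside $H_y$. Each block has a unique node nearest to $r$, its *top*, and it is the *parent block* of its other nodes. Every node except $r$ has exactly one parent block.

The next definition depends on the pattern. If $H$ is a tree, a node of a graph $F$ is *essential in $F$* if its degree is at least 2. If $H$ is not a tree, it is *essential in $F$* if it lies on a cycle of length at most $k$. Let $W\ge1$ be the number of essential nodes of $H$.

Plain gadgets reduce our task to bounding $W$. Their bundles are single nodes, so we describe a group as a set of $R$ nodes.

**Lemma 6.1**

(i) *Every block of $H$ has at most $R$ nodes.*

(ii) *If $H$ is a tree, then all degrees in one color class are at most $R$, and $\mu(H)\le WR$.*

(iii) *If $H$ is a tree, then $\log k\le9WR$.*

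(iv) *If $H$ is not a tree, then $k\le W(2WR)^D$.*

*Proof.* In each part we assume the contrary and find a safe plain gadget. Let $G$ be an assembly and $Z$ a satisfying set.

(i) Let $b>R$ be the largest size of a block. In each block of size $b$, take $R$ nodes other than the top as a group. In a 2-connected subgraph of $G$ with $b$ nodes, any two edges lie on a cycle of length at most $k$. So this subgraph lies in one copy and spans a largest block of it. It therefore meets $Z$.

(ii) Let $B$ be the class with the smaller maximum degree $\delta$, and suppose $\delta>R$. For each node of $B$ of degree $\delta$, take $R$ of its children as a group. Then $G$ is bipartite, with the copies of $B$ forming one side. In $G-Z$, all degrees on this side are below $\delta$. Neither class of $H$ can be mapped there.

So $\delta\le R$, and the other class has $1+\sum_{v\in B}(\deg v-1)\le WR$ nodes.

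(iii) Let $\Delta$ be the maximum degree. Since $k-1\le W\Delta$, it suffices to show $\Delta\le2^{8WR}$. Otherwise each node of degree $\Delta$ is adjacent to at least $\Delta-W\ge R$ leaves, and we take $R$ of them as a group. There are $q\le W$ groups, so ports have degree at most $f<\Delta$ in $G$. Hence all degrees in $G-Z$ are below $\Delta$.

(iv) Let $L_j$ be the number of nodes within distance $j$ of an essential node. Then $L_0=W$ and $L_D=k$, so $L_j>2WR\,L_{j-1}$ for some $j\ge1$. Let $b$ be the largest size of a ball of radius $j$ around an essential node. We have $b\ge L_j/W>L_{j-1}+WR$.

At most $W$ of these balls have size $b$, and each of them contains at least $WR$ nodes at distance exactly $j$ from the set of essential nodes. Choose disjoint groups of such nodes, one in each ball. An essential node of $G$ is essential in some copy. Its ball of radius $j$ stays in that copy, because no port is closer than $j$. In $G-Z$, every such ball has fewer than $b$ nodes, so $H$ does not embed. $\square$

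It remains to bound $W$, and here we need doubled gadgets. The subdivided star shows why. If its leaves are shared by too many copies, they become centers of new subdivided stars. The bound $f$ for plain gadgets is exponential in $g$, which yields only polylogarithmic hardness. Instead, give some of the middle nodes a second leaf. This does not increase the number of legs at the center, and deleting both leaves destroys a leg. Now $f$ is polynomial in $g$. We extend this idea to all patterns.

### Choosing the radius

Let $e_i(F,z)$ be the number of essential nodes of $F$ in $\mathrm{Ball}_F(z,i)$, and let $M_i=\max_z e_i(H,z)$. Then $M_0=1$ and $M_D=W$. Put

$$
\kappa=20C(10D+1),\qquad h_0=g^{C+D},\qquad h_{j+1}=h_j^{\kappa+1}.
$$

**Suppose, for a contradiction, that $W\ge h_D$.** Take the least $j\in\{0,\dots,D-1\}$ with $W/M_{D-j-1}\ge h_{j+1}$. Set

$$
i=D-j,\qquad h=h_j,\qquad M=M_i,\qquad R'=h^{5C},\qquad \Lambda=(R')^{10D+1}.
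$$

Then $\Lambda^4=h^\kappa$, and the choice of $j$ gives

$$
W\le hM,\qquad 1\le M_{i-1}\le M/\Lambda^4. \tag{2}
$$

Also $h\ge\max\{R,D+1\}$, so every block has at most $h$ nodes. We will construct a safe doubled $h^5$-gadget. Its groups must have $R'$ bundles each.

**Lemma 6.2** *There is a connected set $S\ni r$ of at most $\Lambda^2$ nodes such that every component of $H-S$ has exactly one neighbor in $S$ and at most $M/\Lambda$ essential nodes of $H$.*

*Proof.* Call $y$ *heavy* if $H_y$ contains more than $M/(h\Lambda)$ essential nodes. The sets $H_y$ of nodes at the same distance from $r$ are disjoint. So by (2) there are at most $(D+1)h^2\Lambda$ heavy nodes. Let $S$ consist of $r$ and the parent blocks of all other heavy nodes. Then $|S|\le h^4\Lambda\le\Lambda^2$.

The top of a chosen block is heavy, so $S$ is connected. Each component of $H-S$ has the form $\bigcup_{y\in Q\setminus\{s\}}H_y$ for an unchosen block $Q$ with top $s\in S$. None of these at most $h$ nodes $y$ is heavy. $\square$

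Call a node *shallow* if its distance from $S$ is at most $i-1$. By (2),

$$
\text{at most } |S|M_{i-1}\le M/\Lambda^2 \text{ essential nodes are shallow.} \tag{3}
$$

If $z$ lies in a component of $H-S$ with neighbor $s$, then $\mathrm{Ball}_H(z,i)$ is covered by that component and $\mathrm{Ball}_H(s,i-1)$. Hence

$$
e_i(H,z)\le2M/\Lambda\qquad\text{for all } z\notin S. \tag{4}
$$

For $s\in S$, let $L(s)$ be the set of nodes at distance exactly $i$ from $s$ in the components of $H-S$ attached to $s$. The sets $L(s)$ are disjoint. Every node of $\mathrm{Ball}_H(s,i)$ is shallow or lies in $L(s)$.

Let $X$ be a component of $H[L(s)]$. Its neighbors in $\mathrm{Ball}_H(s,i)\setminus X$ are all at distance $i-1$ from $s$. If there is only one such neighbor, we call $X$ a *petal* of $s$ and call that neighbor its *stem*. The stem is adjacent to all of $X$. A petal is *big* if it has at least two nodes. Big petals do not occur in trees, and their nodes and stems are essential.

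**Lemma 6.3** *Every petal has at most $h$ nodes. For $s\in S$, at most $M/\Lambda$ essential nodes of $\mathrm{Ball}_H(s,i)$ lie outside the petals of $s$.*

*Proof.* Let $X$ be a component of $H[L(s)]$. Every node of $X$ has a neighbor in the connected set $I=\mathrm{Ball}_H(s,i-1)$. Two edges from the same node of $X$ to $I$ lie on a common cycle. So does an edge inside $X$ together with one edge from each of its ends to $I$. Hence $X$ and its neighbors in $I$ lie in one block, and $|X|\le h$.

If $X$ is not a petal, this block is 2-connected and contains two shallow nodes. It is then the parent block of a shallow essential node. By (3), at most $(h+1)M/\Lambda^2\le M/\Lambda$ essential nodes of the ball are outside petals. $\square$

### Choosing the bundles

We distinguish two cases and define a quantity $\Phi(F,z)\le e_i(F,z)$ in each. It never increases when $F$ is replaced by a subgraph containing $z$. Put $\Phi^*=\max_z\Phi(H,z)$, and call the nodes attaining this maximum *centers*. In both cases $\Phi^*\ge M/h^2$, so all centers lie in $S$ by (4). We create one group for each center.

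**Case 1: every $s\in S$ has at most $M/h^2$ big petals.** Let $\Phi=e_i$, so $\Phi^*=M$. By Lemma 6.3, each center $s$ has at least $M-M/h-M/\Lambda\ge M/2$ petals consisting of a single essential node. By (2), there are at most $2h$ centers.

For such a petal $\{w\}$, consider the neighbors $y$ of $w$ at distance $i+1$ from $s$. If $H$ is a tree, let $Y_w$ consist of all of them. Otherwise, let it consist of those for which $wy$ is not a bridge. The set $Y_w$ is nonempty, because $w$ is essential and has only one neighbor in $\mathrm{Ball}_H(s,i)$. Each node $y$ belongs to at most $h$ of these sets, because its edges to that ball lie in one block.

We claim that at least $M/4$ of these petals have $|Y_w|\le h^3$.

- If $H$ is not a tree, all nodes of $Y_w$ are essential. So $\sum_w|Y_w|\le hW\le h^2M$, and the claim follows.
- If $H$ is a tree, these petals have at most $M_{i-1}$ stems: for $i=1$ the only stem is $s$, and for $i>1$ all stems are essential. Since $M/2>hM_{i-1}$, some stem has degree above $h$. All the nodes $w$ lie in the opposite color class, so their degrees are at most $h$ by Lemma 6.1(ii).

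Each of these small sets meets at most $h^4$ of the sets $Y_w$. As $M/(4h^4)\ge R'$, we can choose $R'$ disjoint ones greedily. They are the bundles of $s$. We have $q\beta\le2h^4\le h^5$.

**Case 2: some $s\in S$ has more than $M/h^2$ big petals.** Let $\Phi(F,z)$ be the vertex cover number of the subgraph induced by the essential nodes of $F$ in $\mathrm{Ball}_F(z,i)$. Each big petal contains an edge, so $\Phi^*>M/h^2$.

At a center $s$, the big petals together with the essential nodes outside petals form a cover. So $s$ has at least $(M/h^2-M/\Lambda)/h\ge M/(2h^3)$ big petals. Each contains at least two essential nodes, so by (2) there are at most $h^4$ centers.

By (3), at most $M/\Lambda^2$ big petals of $s$ fail to share their stem with another big petal. Choose $R'$ big petals that do share it. Fix a minimum cover $K_s$ realizing $\Phi(H,s)$, and let $X$ be a chosen petal with stem $u$.

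We have $u\in K_s$. Otherwise two petals with stem $u$ would lie entirely in $K_s$, and replacing one node from each by $u$ would give a smaller cover. Consequently $X\not\subseteq K_s$, again by minimality. Also $X\cap K_s\ne\emptyset$, since $X$ contains an edge. The bundles of $s$ are the sets $X\setminus K_s$ for the chosen petals. Again $q\beta\le h^5$.

### The gadget

Let $Y$ be the union of all bundles. All its nodes have the same distance from $S$, namely $i+1$ in Case 1 and $i$ in Case 2. For $y\in Y$, every path from $H_y$ to $S$ contains $y$. Thus the sets $H_y$, $y\in Y$, are disjoint, and $y$ is the unique node of $H_y$ nearest to $S$.

The graph $\Gamma$ has two copies of each $H_y$, $y\in Y$, and one copy of every other node of $H$. Let $\psi$ map each node of $\Gamma$ to its original. Two nodes of $\Gamma$ are adjacent if their originals are adjacent, unless they lie in different copies of the same $H_y$. The ports of $y$ are its two copies. Keeping either copy of each $H_y$ leaves a graph isomorphic to $H$, so $\Gamma$ is a doubled $h^5$-gadget. It has $P\le(R')^2$ ports, and $f=(R')^8$.

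**Lemma 6.4** *If $H$ is not a tree, every preimage of a bridge of $H$ is a bridge of $\Gamma$. For every $H$, an essential node of an assembly is a port or a copy of an essential node of $H$.*

*Proof.* Let $pw$ be a bridge with $w$ farther from $r$, so that its far side is $H_w$. If $w\in H_y$ for some $y\in Y$, then each of the two copies of $H_w$ is attached by a single edge. Otherwise neither $w$ nor $p$ is doubled, and their edge is the only one between the preimages of the two sides. This proves the first statement. It implies the second for non-trees, since short cycles of an assembly lie in single copies.

If $H$ is a tree, we are in Case 1. The only non-ports whose degrees increase are the nodes $w$ of the chosen sets $Y_w$, and these are essential in $H$. $\square$

**Lemma 6.5** *The gadget $\Gamma$ is safe.*

*Proof.* Let $G$ be an assembly and $Z$ a satisfying set. We show that $\Phi(G-Z,z)<\Phi^*$ for every node $z$ of $G-Z$. By monotonicity, no node can then be the image of a center under an embedding of $H$.

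First suppose that $z$ is not a copy of a node of $S$. A path of length at most $i$ from $z$ splits into at most $D$ segments, each within one copy of $\Gamma$. Each segment starts at $z$ or at a port. The number of possibilities for the copy and the starting node of the last segment is at most

$$
f\sum_{j=0}^{D-1}(Pf)^j\le(Pf)^D\le(R')^{10D}.
$$

For each possibility, the starting node is mapped by $\psi$ outside $S$. The map $\psi$ is at most two-to-one and does not increase distances. By (4) and Lemma 6.4, the last segment can end in at most $4M/\Lambda+P\le5M/\Lambda$ essential nodes of $G$. Hence

$$
\Phi(G-Z,z)\le e_i(G,z)\le5M/R'<M/h^2\le\Phi^*.
$$

Now suppose that $z$ is a copy of $s\in S$. All ports in its copy of $\Gamma$ are at distance at least $i$ from $z$, and no other copy contains two of them. So the subgraph of $G$ induced by $\mathrm{Ball}_G(z,i)$ lies in this copy.

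If $s$ is not a center, the ball contains no doubled node. By Lemma 6.4, $\Phi(G-Z,z)\le\Phi(H,s)<\Phi^*$.

Let $s$ be a center in Case 1. Again the ball contains no doubled node, so its essential nodes are among the copies of the $\Phi^*$ essential nodes of $\mathrm{Ball}_H(s,i)$. The set $Z$ contains all ports of some bundle $Y_w$ of $s$. If $H$ is a tree, the copy of $w$ has only one edge left. Otherwise, all but at most one of its remaining edges are bridges of $\Gamma$. Either way it is not essential in $G-Z$, so $\Phi(G-Z,z)<\Phi^*$.

Finally, let $s$ be a center in Case 2. The only doubled nodes in the ball come from the bundles of $s$. They are essential in $H$ and lie outside $K_s$. By Lemma 6.4, the copy of $K_s$, which has $\Phi^*$ nodes, covers all edges between essential nodes of the ball. The set $Z$ contains all ports of some bundle $X\setminus K_s$. Take any node of $X\cap K_s$. Its remaining neighbors in the ball are the stem and other nodes of $X\cap K_s$, all of which belong to the cover. So it can be dropped from the cover, and $\Phi(G-Z,z)<\Phi^*$. $\square$

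**Theorem 6.6** *Assume NP $\not\subseteq$ BPP. For every $D$ there is a constant $C_D$ with the following property. If $H$ is a connected graph with $k\ge3$ nodes and diameter at most $D$, and $H$-Deletion has a polynomial-time, possibly randomized, $g$-approximation with $g\ge2$, then*

$$
\mu(H)+\log k\le g^{C_D}.
$$

*Conversely, without any assumption, every connected $H$ admits the ratio $O\big((\mu(H)+\log k)^2\big)$.*

*Proof.* Since $\lceil g\rceil\le g^2$, we may assume that $g$ is an integer. Lemma 6.5 contradicts Lemma 5.3, because $h^5\ge g$. So the supposition $W\ge h_D$ was false, and

$$
W<g^{(C+D)(\kappa+1)^D}.
$$

By Lemma 6.1, $\mu(H)+\log k$ is at most $10WR$ for a tree and at most $2W(2WR)^D$ otherwise. As $R=g^C$, the bound follows.

The converse is Theorem 3.4 for trees, and the trivial $k$-approximation for all other patterns. $\square$

## References

[1] S. Arora, C. Lund, R. Motwani, M. Sudan, and M. Szegedy. Proof verification and the hardness of approximation problems. *J. ACM*, 45:501–555, 1998.

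[2] N. Bansal and S. W. Umboh. Tight approximation bounds for dominating set on graphs of bounded arboricity. *Inform. Process. Lett.*, 122:21–24, 2017.

[3] N. Brüstle, T. Elbaz, H. Hatami, O. Kocer, and B. Ma. Approximation algorithms for hitting subgraphs. In *Proc. IWOCA*, pages 370–384, 2021.

[4] R. D. Carr, L. K. Fleischer, V. J. Leung, and C. A. Phillips. Strengthening integrality gaps for capacitated network design and covering problems. In *Proc. SODA*, pages 106–115, 2000.

[5] M. Chlebík and J. Chlebíková. Approximation hardness of dominating set problems in bounded degree graphs. *Inform. and Comput.*, 206:1264–1275, 2008.

[6] M. Dinitz, G. Kortsarz, and R. Raz. Label cover instances with large girth and the hardness of approximating basic $k$-spanner. In *Proc. ICALP*, 2012.

[7] I. Dinur, V. Guruswami, S. Khot, and O. Regev. A new multilayered PCP and the hardness of hypergraph vertex cover. *SIAM J. Comput.*, 34:1129–1146, 2005.

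[8] T. Ebenlendr, P. Kolman, and J. Sgall. An approximation algorithm for bounded degree deletion. Manuscript.

[9] U. Feige. A threshold of $\ln n$ for approximating set cover. *J. ACM*, 45:634–652, 1998.

[10] V. Guruswami and E. Lee. Inapproximability of $H$-transversal/packing. *SIAM J. Discrete Math.*, 31:1552–1571, 2017.

[11] Karthik C. S. and D. Minzer (communicators). Improved multilayered PCPs and hypergraph vertex cover. arXiv:2609.06775, 2026.

[12] S. G. Kolliopoulos and N. E. Young. Approximation algorithms for covering/packing integer programs. *J. Comput. System Sci.*, 71:495–505, 2005.

[13] G. Kortsarz. On the hardness of approximating spanners. *Algorithmica*, 30:432–450, 2001.

[14] E. Lee. Partitioning a graph into small pieces with applications to path transversal. *Math. Program.*, 177:1–19, 2019.

[15] E. Lee and P. Wang. Strong hardness of approximation for tree transversals. arXiv:2112.01710, 2021.

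[16] M. Okun and A. Barak. A new approach for approximating node deletion problems. *Inform. Process. Lett.*, 88:231–236, 2003.

[17] R. Raz. A parallel repetition theorem. *SIAM J. Comput.*, 27:763–803, 1998.

[18] L. Trevisan. Non-approximability results for optimization problems on bounded degree instances. In *Proc. STOC*, pages 453–461, 2001.

[19] V. V. Vazirani. *Approximation Algorithms*. Springer, 2001.
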